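\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\dconc}{d_{\mathrm{conc}}}
\newcommand{\tree}{\mathrm{tree}}
\newcommand{\obs}{\mathrm{ObsDiam}_{\R}}
\newcommand{\obv}{\mathrm{Obs}L^p\text{-}\mathrm{Var}_{\R}}

\begin{document}

\title[Observable distance with $\R$-tree screens]
{Observable distance with $\R$-tree screens\\ and the Horton--Strahler number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{53C23, 51F30}
\keywords{Horton--Strahler number, mm-space, observable distance, $\R$-tree}

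\begin{abstract}
Gromov's observable distance compares two mm-spaces through their
$1$-Lipschitz functions. We ask what changes if $1$-Lipschitz maps into
$\R$-trees are used instead. The resulting distance has the same convergent
sequences and the same Cauchy sequences as Gromov's, but the two are not
uniformly equivalent. On spaces of diameter at most one, the optimal H\"older
exponent between them is $1/2$. For a single tree we determine the modulus of
continuity, up to absolute constants, from the binary trees it contains. A
Lipschitz estimate holds if and only if its Horton--Strahler number is finite.
For the $L^p$-versions of the distances, $1\le p<\infty$, we identify the best
Lipschitz constant exactly.
\end{abstract}

\maketitle

\section{Introduction}

If two mm-spaces look almost the same to all real $1$-Lipschitz functions, can
a $1$-Lipschitz map into a tree tell them apart? This paper answers that
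question. By an \emph{mm-space} we mean a complete separable metric space
$(X,d_X)$ with a Borel probability measure $\mu_X$. All $\R$-trees are complete.

Let $\pi$ be a coupling of the measures of two mm-spaces $X$ and $Y$. For a
Borel function $u\ge0$ on $X\times Y$, put
\[
 \|u\|_0:=\inf\{\e\ge0\mid \pi(u>\e)\le\e\},\qquad
 \|u\|_p:=\Big(\int u^p\,d\pi\Big)^{1/p}\quad(1\le p<\infty).
\]
Throughout, $p\in\{0\}\cup[1,\infty)$ and $\bar p:=\max\{p,1\}$.
\emph{When $p\ge1$, all mm-spaces are assumed to have finite $p$-th moment.}
Given a metric space $Z$, called the \emph{screen}, let $H_p^Z(\pi)$ be the
infimum of the numbers $\e$ with the following two properties:

(i) For every $1$-Lipschitz map $f:X\to Z$ there is a $1$-Lipschitz map
$f':Y\to Z$ with $\|d_Z(f(x),f'(y))\|_p\le\e$.

(ii) The same holds with the roles of $X$ and $Y$ exchanged.

\noindent We define
\[
 D_p^Z(X,Y):=\inf_\pi H_p^Z(\pi),\qquad
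 D_p^{\tree}(X,Y):=\inf_\pi\,\sup\{H_p^T(\pi)\mid T\text{ is an $\R$-tree}\}.
\]
Then $D_0^{\R}$ is Gromov's \emph{observable distance} $\dconc$ (see
\cite[Chapter $3\frac12$]{gromov} and \cite{shioya}; the description by
couplings is \cite[Proposition 5.5]{nakajima}). Since $\R$ is an $\R$-tree, we
have $D_p^{\R}\le D_p^{\tree}$.

Convergence to the one-point space $*$ is the L\'evy--Milman concentration
phenomenon. Solving an exercise of Gromov, K.~Funano proved that concentration
of real functions implies concentration of maps into $\R$-trees, both in
measure and in $L^p$ \cite[Theorems 1.1 and 1.3]{funano}. In our notation,
$D_p^{\R}(X_n,*)\to0$ implies $D_p^{\tree}(X_n,*)\to0$. Related inequalities
were obtained by Rabinovich \cite{rabinovich} in terms of average distortion,
and by Naor and Silberman \cite{ns} for screens of finite Nagata dimension. All
of these concern a single mm-space. For two spaces, the standard comparison is
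that the screen $\ell_\infty^N$ costs at most a factor $N$, as one sees by
treating each coordinate separately (cf.~\cite[Chapter 5]{shioya}). This says
nothing about a tree with infinitely many leaves, and we have not found the
case of tree screens in the literature.

Our first two theorems replace the point $*$ by an arbitrary mm-space. The
observable diameter and the observable $L^p$-variation are recalled in
Section~2.

\begin{thm}\label{t1}
Let $X,Y$ be mm-spaces and $0<\kappa<1/3$. Put $\e:=\dconc(X,Y)$ and
$R:=\max\{\e,\obs(X;-\kappa),\obs(Y;-\kappa)\}$. Then
\begin{equation}\label{e1}
 D_0^{\tree}(X,Y)\le\kappa+5\sqrt{R\e}.
\end{equation}
In particular, $D_0^{\tree}$ and $\dconc$ have the same convergent sequences
and the same Cauchy sequences.
\end{thm}

\begin{thm}\label{t2}
Let $1\le p<\infty$, let $X,Y$ be mm-spaces, and put
$V:=\max\{\obv(X),\obv(Y)\}$. Then
\[
 D_p^{\tree}(X,Y)\le14\,V^{\frac1{p+1}}\,D_p^{\R}(X,Y)^{\frac p{p+1}}.
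\]
\end{thm}

Funano's $L^p$-estimate is linear, whereas these two are not. The loss is real,
and it is governed by the branching of the screen. A \emph{$\delta$-binary tree
of depth $k$} is a complete rooted binary tree with $2^k$ leaves, all of whose
edges have length at least $\delta$. For $k=0$ it is a point. Let
$h_\delta(T)\le\infty$ be the supremum of the depths of the $\delta$-binary
trees isometrically contained in $T$. We call
$h(T):=\sup_{\delta>0}h_\delta(T)$ the \emph{Horton--Strahler number} of $T$.
It is the unrooted form of the classical branching order of river networks
(see \cite{kz}), counted from zero.

\begin{thm}\label{t3}
Let $T$ be an $\R$-tree, $p\in\{0\}\cup[1,\infty)$, and $\delta>0$.
\begin{enumerate}
\item If $h_\delta(T)<\infty$, then all mm-spaces $X,Y$ satisfy
\[
 D_p^T(X,Y)\le\delta+16\,(h_\delta(T)+1)^{1/\bar p}\,D_p^{\R}(X,Y).
\]
\item If $\delta\le1/11$ and $k$ is an integer with $1\le k\le h_{66\delta}(T)$,
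then there are finite mm-spaces $X,Y$ of diameter at most $\diam T$ such that
\[
 D_p^T(X,Y)\ge\delta\quad\text{and}\quad
 D_p^{\R}(X,Y)\le33\,\delta\,k^{-1/\bar p}.
\]
\end{enumerate}
\end{thm}

\begin{cor}\label{c1}
Let $p\in\{0\}\cup[1,\infty)$.
\begin{enumerate}
\item For an $\R$-tree $T$, the implication
\[
 D_p^{\R}(X_n,Y_n)\to0\ \Longrightarrow\ D_p^T(X_n,Y_n)\to0
\]
holds for all sequences of mm-spaces if and only if $h_\delta(T)<\infty$ for
every $\delta>0$. In particular, it fails for the $3$-regular tree with unit
edges.
\item On mm-spaces of diameter at most $1$, an estimate
$D_p^{\tree}\le C\,(D_p^{\R})^\alpha$ holds for $\alpha=\bar p/(\bar p+1)$ and
for no larger $\alpha$.
\end{enumerate}
\end{cor}

It remains to decide when a linear estimate holds. A \emph{finite tree} is the
convex hull of finitely many points of an $\R$-tree. We say that a
$1$-Lipschitz function $g$ \emph{stretches} a pair $a,b$ if
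$|g(a)-g(b)|=d(a,b)$. For a finite tree $S$, let $\chi(S)$ be the least number
$\chi$ for which some random $1$-Lipschitz function on $S$ stretches each pair
of points with probability at least $1/\chi$. This is the fractional version of
the least $N$ such that $S$ embeds isometrically into $\ell_\infty^N$. For
example, a star with $n\ge2$ legs has $\chi=2-1/\lceil n/2\rceil$. For an
$\R$-tree $T$, let $\chi(T)$ be the supremum of $\chi(S)$ over the finite trees
$S\subseteq T$.

\begin{thm}\label{t4}
Let $T$ be an $\R$-tree with more than one point. Let $K_p(T)$ be the least
constant $K$ such that $D_p^T(X,Y)\le K D_p^{\R}(X,Y)$ for all mm-spaces $X,Y$,
with $K_p(T):=\infty$ if there is none. Then
\begin{equation}\label{e2}
 K_p(T)=\chi(T)^{1/p}\quad(1\le p<\infty),\qquad
 \frac{\chi(T)}{11}\le K_0(T)\le2\chi(T),
\end{equation}
and
\begin{equation}\label{e3}
 \frac{h(T)}2\le\chi(T)\le8\,(h(T)+1).
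\end{equation}
Hence $K_p(T)$ is finite if and only if the Horton--Strahler number of $T$ is
finite.
\end{thm}

To show that a map into a tree is almost constant, it suffices to examine one
function, the signed distance from a median. To show that it is almost
$1$-Lipschitz for a second metric, one must recover nearly the full distance
between pairs of points that are not known in advance. In Section~3 we do this
with two random functions on the tree. In Section~4 we shorten a family of
distances of which no real function can detect more than a small part, and we
use atoms of very different sizes to control all couplings at once.

The number $\chi(S)$ is closely tied to the problem of orienting a tree so that
many prescribed paths become directed. In our notation, Medvedovsky et al.\ and
Elberfeld et al.\ \cite{mbzs,elberfeld} showed that the largest value of $\chi$
on trees with $n$ vertices has order $\log n$. The upper bound also follows from
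the embedding of Linial, London, and Rabinovich \cite{llr}.
Lemma~\ref{binary} is a version of the lower bound in \cite{mbzs,elberfeld}, and
the idea of choosing a level and then random signs in Lemma~\ref{strahler}
also comes from those papers.

\section{Preliminaries}

\subsection{Basics of the observable distance}
For $\kappa>0$ and a function $g$ on $X$, consider the infimum of $\diam J$ over
the Borel sets $J\subseteq\R$ with $g_*\mu_X(J)\ge1-\kappa$. The
\emph{observable diameter} $\obs(X;-\kappa)$ is the supremum of this quantity
over all $1$-Lipschitz $g:X\to\R$. It is finite because some ball of $X$ has
measure at least $1-\kappa$. The \emph{observable $L^p$-variation} is
\[
 \obv(X):=\sup_g\Big(\iint|g(x)-g(x')|^p\,d\mu_X(x)\,d\mu_X(x')\Big)^{1/p},
\]
where $g$ runs over the same functions. Note that $\|\cdot\|_p$ is monotone and
subadditive, also for $p=0$.

\begin{lem}[{cf.~\cite{shioya}}]\label{bounded}
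If $\{X_n\}$ is a Cauchy sequence for $\dconc$, then
$\sup_n\obs(X_n;-\kappa)<\infty$ for every $\kappa>0$.
\end{lem}

\begin{proof}
Choose $N$ with $\dconc(X_n,X_N)<\kappa/2$ for $n\ge N$. Under a suitable
coupling, each $1$-Lipschitz $g$ on $X_n$ is within $\kappa/2$ of a
$1$-Lipschitz $g'$ on $X_N$ outside a set of measure at most $\kappa/2$. If $J$
has measure at least $1-\kappa/2$ for the law of $g'$, its closed
$\kappa/2$-neighborhood has measure at least $1-\kappa$ for the law of $g$.
Thus $\obs(X_n;-\kappa)\le\obs(X_N;-\kappa/2)+\kappa$.
\end{proof}

\subsection{Basics of finite trees}
We write $[a,b]$ for the segment between two points of a tree. Connected
subsets of an $\R$-tree are convex \cite[Proposition 2.9]{funano}. A
\emph{vertex set} of a finite tree is a finite set containing all leaves and
branch points. It divides the tree into \emph{edges}. Once a root $o$ is
chosen, we write $|a|:=d(o,a)$, we write $a\preceq b$ if $a\in[o,b]$, and we
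denote by $a\wedge b$ the point of $[a,b]$ nearest to $o$.

If $g$ stretches $a,b$, it stretches every pair in $[a,b]$. So only pairs of
leaves matter in the definition of $\chi(S)$. There are finitely many sets of
such pairs. Hence the minimum defining $\chi(S)$ is attained by a random
function with finitely many outcomes, and the minimax theorem gives the
following.

\begin{lem}\label{minimax}
Let $S$ be a finite tree with more than one point. There is a probability
measure $w$ on the pairs of distinct leaves such that the pairs stretched by any
one $1$-Lipschitz function have $w$-measure at most $1/\chi(S)$.
\end{lem}

We will also use an elementary observation. Suppose that $g$ is $1$-Lipschitz
and that $a,u,v,b$ lie on a segment in this order. Then
\begin{equation}\label{mono}
 g(b)-g(a)>d(a,b)-\eta\ \text{ and }\ d(u,v)\ge\eta
 \quad\Longrightarrow\quad g(v)>g(u).
\end{equation}

\begin{lem}\label{finite}
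Let $f$ be a $1$-Lipschitz map from an mm-space $X$ to an $\R$-tree $T$. There
are finite trees $S_n\subseteq T$ and $1$-Lipschitz maps $f_n:X\to S_n$ with
$\|d_T(f,f_n)\|_p\to0$.
\end{lem}

\begin{proof}
Let $\{x_i\}$ be dense in $X$ and let $S_n$ be the convex hull of
$f(x_1),\dots,f(x_n)$. Let $f_n$ be $f$ followed by the nearest point projection
to $S_n$, which is $1$-Lipschitz. Then
$d_T(f(x),f_n(x))\le\min_{i\le n}d_X(x,x_i)$, and dominated convergence applies.
\end{proof}

The next lemma is a form of the hyperconvexity of trees. Its proof is the usual
one (cf.~\cite{ap}).

\begin{lem}\label{ext}
Let $Z$ be a finite tree or $\R$, and let $Y$ be a separable metric space.
Suppose that a family $(y_i,z_i,r_i)\in Y\times Z\times[0,\infty)$, $i\in I$,
satisfies
\[
 d_Z(z_i,z_j)\le d_Y(y_i,y_j)+r_i+r_j\qquad(i,j\in I).
\]
Then some $1$-Lipschitz map $F:Y\to Z$ satisfies $d_Z(F(y_i),z_i)\le r_i$ for
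all $i$.
\end{lem}

\begin{proof}
Closed balls of $Z$ are compact subtrees, so any pairwise intersecting family of
them has a common point. Let $\{v_n\}$ be dense in $Y$. Choose $F(v_n)$
inductively in all of the balls
\[
 B\big(z_i,r_i+d_Y(v_n,y_i)\big)\quad(i\in I),\qquad
 B\big(F(v_m),d_Y(v_n,v_m)\big)\quad(m<n).
\]
By the hypothesis and the earlier choices, the distance between any two centers
is at most the sum of the radii, so the balls do intersect pairwise. Extend $F$
by continuity, and let $v_n$ approach $y_i$.
\end{proof}

\begin{lem}\label{root}
Let $f$ be a $1$-Lipschitz map from an mm-space $X$ to a finite tree $S$. One
can choose the root of $S$ so that
\begin{enumerate}
\item $\mu_X(|f|>R)\le\kappa$ whenever $0<\kappa<1/3$ and $R>\obs(X;-\kappa)$;
\item $\int|f|^p\,d\mu_X\le3\,\obv(X)^p$ for $p\ge1$.
\end{enumerate}
\end{lem}

\begin{proof}
Take for $o$ a median of $\nu:=f_*\mu_X$ in the sense of
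\cite[Proposition 3.1]{funano}. That is, $S=S'\cup S''$ for closed subtrees with
$S'\cap S''=\{o\}$ and $\nu(S'),\nu(S'')\ge1/3$. The function $\varphi$ equal to
$|a|$ on $S'$ and to $-|a|$ on $S''$ is $1$-Lipschitz.

In (1) there is a set $J$ with $\diam J<R$ and
$\varphi_*\nu(J)\ge1-\kappa>2/3$. It meets both $[0,\infty)$ and $(-\infty,0]$,
so $J\subseteq[-R,R]$. For (2), note that for each $a$ the set of $b$ with
$|\varphi(a)-\varphi(b)|\ge|a|$ contains $S'$ or $S''$, and integrate.
\end{proof}

\section{From real functions to maps into a finite tree}

Let $S$ be a finite tree, $e:S\to[0,\infty)$ a continuous function, and
$0<q\le1$. An \emph{$(e,q)$-test} on $S$ is a random $1$-Lipschitz function
$g:S\to\R$, with finitely many outcomes, such that
\[
 \PP\big(|g(a)-g(b)|\ge d(a,b)-e(a)-e(b)\big)\ge q\qquad\text{for all }a,b\in S.
\]

\begin{prop}\label{transfer}
Suppose that $S$ has an $(e,q)$-test. Let $\pi$ be a coupling of $X$ and $Y$
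with $H_p^{\R}(\pi)<\e$, and let $f:X\to S$ be $1$-Lipschitz. Then there is a
$1$-Lipschitz map $f':Y\to S$ such that
\begin{align}
 \|d(f(x),f'(y))\|_p&\le\|e(f(x))\|_p+q^{-1/p}\e&&\text{if }p\ge1,\label{tr1}\\
 \pi\big(d(f(x),f'(y))>e(f(x))+\e\big)&\le2\e/q&&\text{if }p=0.\label{tr0}
\end{align}
\end{prop}

\begin{proof}
For each outcome $g$ of the test, choose a $1$-Lipschitz $g':Y\to\R$ such that
$u_g(x,y):=|g(f(x))-g'(y)|$ satisfies $\|u_g\|_p<\e$. For two points
$\omega_i=(x_i,y_i)$ of $X\times Y$, $i=1,2$, put
\[
 \Delta:=d(f(x_1),f(x_2))-d_Y(y_1,y_2)-e(f(x_1))-e(f(x_2)).
\]
Since $|g(f(x_1))-g(f(x_2))|\le d_Y(y_1,y_2)+u_g(\omega_1)+u_g(\omega_2)$, we have
\begin{equation}\label{key}
 \PP\big(\Delta\le u_g(\omega_1)+u_g(\omega_2)\big)\ge q.
\end{equation}

Let $p\ge1$ and put $r(\omega):=(q^{-1}\EE\,u_g(\omega)^p)^{1/p}$. By
\eqref{key} and Minkowski's inequality, $\Delta\le r(\omega_1)+r(\omega_2)$.
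Lemma~\ref{ext}, applied to the triples $(y,f(x),e(f(x))+r(x,y))$, gives $f'$ with
\[
 d(f(x),f'(y))\le e(f(x))+r(x,y)\qquad\text{for all }(x,y).
\]
Fubini's theorem shows that $\|r\|_p\le q^{-1/p}\e$, and \eqref{tr1} follows.

Let $p=0$ and put $B:=\{\omega\mid\PP(u_g(\omega)>\e)\ge q/2\}$. Each $g$
satisfies $\pi(u_g>\e)\le\e$, so Markov's inequality gives $\pi(B)\le2\e/q$. If
$\omega_1,\omega_2\notin B$, then some outcome in the event \eqref{key} has
$u_g(\omega_1)\le\e$ and $u_g(\omega_2)\le\e$. Hence $\Delta\le2\e$. Now apply
Lemma~\ref{ext} to the triples $(y,f(x),e(f(x))+\e)$ with $(x,y)\notin B$.
\end{proof}

We construct two tests. Each vanishes at the root and is specified by its slope
in the direction away from the root. The first does not depend on the branching
of $S$. It uses the classical fact that the last record of a random permutation
occurs at a uniformly distributed time.

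\begin{lem}\label{record}
Let $S$ be a rooted finite tree, $0<\lambda\le1$, and $\tau>0$. Then $S$ has an
$(e,\lambda/2)$-test with $e(a):=4\lambda|a|+4\tau$.
\end{lem}

\begin{proof}
Take an integer $N\ge1$ with $N\tau\ge\max_{a\in S}|a|$. Let
$M\subseteq\{1,\dots,N\}$ contain each $i$ independently with probability $1/i$,
and let $i(j)$ be the largest element of $M\cap\{1,\dots,j\}$. For $1\le i\le j$,
\[
 \PP(i(j)=i)=\frac1i\prod_{l=i+1}^j\Big(1-\frac1l\Big)=\frac1j.
\]
For each $i\le N$ and each component $C$ of $\{v\in S:|v|>(i-1)\tau\}$, take a
uniform sign $\xi(i,C)$. All signs are independent of each other and of $M$. At
a point $v$ with $(j-1)\tau<|v|\le j\tau$, let $g$ have slope $\xi(i(j),C)$,
where $C$ is the component containing $v$.

Fix $a\ne b$ with $|a|\ge|b|$. Put $c:=a\wedge b$ and
\[
 n:=\lceil|a|/\tau\rceil,\qquad s:=\lceil|c|/\tau\rceil,\qquad
 t:=\lceil\lambda n\rceil.
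\]
Then $4t\tau\le4\lambda|a|+8\tau\le e(a)+e(b)$. If $s+t>n$, then
$d(a,b)\le2(n-s+1)\tau\le2t\tau$, and every outcome satisfies the required
inequality.

Suppose that $s+t\le n$. With probability $t/n\ge\lambda$, the number $i:=i(n)$
lies in $\{s+1,\dots,s+t\}$, and then
\[
 |c|\le(i-1)\tau\le|c|+t\tau.
\]
The parts of $[c,a]$ and $[c,b]$ on which $|v|>(i-1)\tau$ lie in different
components of $\{|v|>(i-1)\tau\}$, unless the second part is empty. The slope of
$g$ is constant on each part, because $i(j)=i$ for $i\le j\le n$. With
conditional probability at least $1/2$, the two slopes are opposite or the
second part is empty. The rest of $[a,b]$ has length at most $2t\tau$, so in
that event $|g(a)-g(b)|\ge d(a,b)-4t\tau$.
\end{proof}

\begin{lem}\label{strahler}
Let $S$ be a finite tree, $\delta>0$, and $h:=h_\delta(S)$. Then $S$ has an
$(e,q)$-test with $e\equiv\delta$ and $q=1/(8(h+1))$.
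\end{lem}

\begin{proof}
Choose any root. We alternate between erasing a length $\delta$ from the leaves
and pruning back to the last branch points. Put $A_0:=W_0:=S$, and for $k\ge1$
define
\begin{align*}
 S_k&:=\{u\mid u\preceq v\text{ and }d(u,v)\ge\delta\text{ for some }v\in A_{k-1}\},\\
 W_k&:=\{v\wedge v'\mid v,v'\in S_k\text{ are incomparable}\},\\
 A_k&:=\{u\mid u\preceq w\text{ for some }w\in W_k\}.
\end{align*}
Each of $S_k$ and $A_k$ is either empty or a finite tree containing the root,
and $A_{k-1}\supseteq S_k\supseteq A_k$.

\begin{claim}
$A_{h+1}=\emptyset$.
\end{claim}

\begin{proof}
We show by induction that each $w\in W_k$ is the root of a $\delta$-binary tree
of depth $k$ contained in $\{v\mid v\succeq w\}$. This is clear for $k=0$. Let
$w=v\wedge v'$ with $v,v'\in S_k$ incomparable. There are $w_1,w_2\in W_{k-1}$
with $w_1\succeq v$, $w_2\succeq v'$, and $d(v,w_1),d(v',w_2)\ge\delta$. Join the
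binary trees rooted at $w_1$ and $w_2$ by the edges $[w,w_1]$ and $[w,w_2]$.
This finishes the induction, and therefore $W_{h+1}=\emptyset$.
\end{proof}

For $1\le k\le h+1$, let $g_k$ have slope $0$ on $A_k$. On each component of
$S_k\setminus A_k$ and on each component of $S\setminus S_k$, let its slope be
an independent uniform sign. There are finitely many components. Put $g:=g_k$,
where $k$ is chosen uniformly from $\{1,\dots,h+1\}$.

Fix $a,b\in S$ and put $c:=a\wedge b$. If $c\notin S_1$, then $d(a,b)<2\delta$
and there is nothing to prove. Otherwise, by the claim,
$c\in S_k\setminus S_{k+1}$ for some $k\le h+1$. Since $c\notin S_{k+1}$, the
segment $(c,a]$ runs in $A_k$ for a length less than $\delta$. After that it
meets at most one component of $S_k\setminus A_k$ and at most one component of
$S\setminus S_k$. The same holds for $(c,b]$.

No component meets both $(c,a]$ and $(c,b]$. Such a component would contain two
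incomparable points $v,v'$ with $v\wedge v'=c$, and by convexity it would
contain $c$. For a component of $S\setminus S_k$ this contradicts $c\in S_k$. For
a component of $S_k\setminus A_k$ it is impossible because then
$c\in W_k\subseteq A_k$.

At most four signs are thus involved. With probability at least $1/8$, those on
$(c,a]$ all take one value and those on $(c,b]$ all take the other. In that
event $|g_k(a)-g_k(b)|\ge d(a,b)-2\delta$. Finally, this $k$ is chosen with
probability $1/(h+1)$.
\end{proof}

\section{Pairs of mm-spaces distinguished by a tree}

\begin{lem}[{cf.~\cite{mbzs,elberfeld}}]\label{binary}
Let $S$ be a $\delta$-binary tree of depth $k\ge1$. There is a probability
measure $w$ on the pairs of distinct leaves such that the pairs stretched by any
one $1$-Lipschitz function have $w$-measure at most $2/k$. In particular,
$\chi(S)\ge k/2$.
\end{lem}

\begin{proof}
Choose $j\in\{1,\dots,k\}$ uniformly. Then choose a pair of leaves $(a,b)$
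uniformly among those for which $a\wedge b$ is their $j$-th ancestor. Each of
$a$ and $b$ is independent of $j$.

Given a $1$-Lipschitz $g$ and a leaf $v$, let $j(v)\in\{0,\dots,k\}$ be the
largest number such that $g$ stretches $v$ and its $j(v)$-th ancestor. Suppose
that $g$ stretches $a,b$. Then $j(a),j(b)\ge j$, and $g$ has opposite slopes on
$[a\wedge b,a]$ and $[a\wedge b,b]$. If $j<k$, the slope of $g$ on the edge from
the parent of $a\wedge b$ to $a\wedge b$ cannot agree with both. So in all cases
$j=j(a)$ or $j=j(b)$. Each of these events has probability at most $1/k$.

Averaging over a random function gives $\chi(S)\ge k/2$.
\end{proof}

In the next proposition, $S$ is a finite tree in an $\R$-tree $T$. We fix a
vertex set of $S$ containing a point that is not a leaf, and assume that all
edges have length at least $2\ell>0$. We are also given pairs of distinct leaves
$(a_i^+,a_i^-)$, $1\le i\le n$, with weights $w_i>0$ of sum $1$. We assume that
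the pairs stretched by any one $1$-Lipschitz function on $S$ have total weight
at most $q$.

\begin{prop}\label{example}
Let $0<\eta\le\ell$, $0<m\le1$, and $0<\theta<1$. There are finite mm-spaces
$X,Y$ of diameter at most $\diam S$ and a $1$-Lipschitz map $f:X\to S$ with the
following properties.
\begin{enumerate}
\item $D_0^{\R}(X,Y)\le mq$, and $D_p^{\R}(X,Y)\le\frac\eta2(mq)^{1/p}$ for
$p\ge1$.
\item Let $\pi$ be a coupling of $X$ and $Y$, and let $\kappa\ge0$. Assume that
for every $1$-Lipschitz map from either space to $T$ there is a $1$-Lipschitz
map from the other space to $T$ such that the two maps are at distance at least
$\ell$ only on a set of $\pi$-measure at most $\kappa$. Then for every
$1$-Lipschitz $f':Y\to T$, the function $u(x,y):=d_T(f(x),f'(y))$ satisfies
\begin{align}
 \pi(u\ge\eta/2)&\ge\frac m2-4\kappa-2\theta,\label{low0}\\
 \int u^p\,d\pi&\ge\Big(\frac\eta2\Big)^p(m-8\kappa-4\theta)
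 \qquad(p\ge1).\label{low1}
\end{align}
\end{enumerate}
\end{prop}

\begin{proof}
The two spaces have the same underlying set and the same measure $\mu$. The set
is a disjoint union of \emph{groups}: finite sets $G_i^+$ and $G_i^-$, each of
measure $mw_i/2$, and, if $m<1$, a single point $G_0$ of measure $1-m$. The
measure is uniform on each group. We choose the cardinalities successively, so
large that of two points in different groups, one has at most $\theta^2$ times
the mass of the other.

Let $f$ send $G_i^\pm$ to $a_i^\pm$ and $G_0$ to an arbitrary leaf. Remove from
$S$ the terminal segment of length $\ell$ at each leaf. The edges of the
remaining tree $S_0$ correspond to those of $S$ and have length at least $\ell$.
For each point $x$ of the underlying set, attach a new segment of length $\ell$
to the end of $S_0$ corresponding to $f(x)$, and identify $x$ with its tip. Call
the resulting tree $\widetilde S$, and let $d_X$ be the induced metric. Thus
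$d_X(x,x')=d_S(f(x),f(x'))\ge4\ell$ if $f(x)\ne f(x')$, and all other nonzero
distances equal $2\ell$. In particular $f$ is $1$-Lipschitz. Define
\[
 d_Y(x,x'):=
 \begin{cases}
  d_X(x,x')-\eta&\text{if one point is in $G_i^+$ and the other in $G_i^-$ for some $i$,}\\
  d_X(x,x')&\text{otherwise.}
 \end{cases}
\]
Any three distinct tips satisfy $d_X(x,x'')+d_X(x'',x')\ge d_X(x,x')+2\ell$.
Since $\eta\le\ell$, it follows that $d_Y$ is a metric. In both spaces all
nonzero distances are at least $2\ell$.

To prove (1) we use the diagonal coupling. Every $1$-Lipschitz function on $Y$
is $1$-Lipschitz on $X$. Conversely, let $g$ be $1$-Lipschitz on $X$, and extend
it to a $1$-Lipschitz function on $\widetilde S$. Call $i$ \emph{violated} if
$|g(x)-g(x')|>d_X(x,x')-\eta$ for some $x\in G_i^+$ and $x'\in G_i^-$. Orient each
edge of $S_0$ toward the endpoint where $g$ is larger, breaking ties arbitrarily,
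and transfer this orientation to $S$. Let $\hat g:S\to\R$ increase with unit
speed along each oriented edge. By \eqref{mono}, $\hat g$ stretches
$a_i^+,a_i^-$ for every violated $i$. So the violated indices have total weight
at most $q$.

Put $r:=\eta/2$ on $G_i^+\cup G_i^-$ for the violated $i$, and $r:=0$ elsewhere.
Then $\mu(r>0)\le mq$, and
\[
 |g(x)-g(x')|\le d_Y(x,x')+r(x)+r(x')\qquad\text{for all }x,x'.
\]
Lemma~\ref{ext} gives a $1$-Lipschitz $g':Y\to\R$ with $|g-g'|\le r$. This proves
(1).

For (2), let $E$ be the set of $(x,y)$ such that $x$ and $y$ lie in different
groups.

\begin{claim}\label{rigid}
$\pi(E)\le4\kappa+2\theta$.
\end{claim}

\begin{proof}
Put $E_1:=\{(x,y)\mid\mu(x)\le\theta^2\mu(y)\}$. Let $\pi_{xy}$ be the
$\pi$-mass of $(x,y)$ if this point is in $E_1$, and $0$ otherwise. Fix
$z_+,z_-\in S$ at distance $2\ell$. For any signs $(\xi_x)_{x\in X}$, the map
$x\mapsto z_{\xi_x}$ is $1$-Lipschitz. Every point of $T$ is at distance at least
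$\ell$ from $z_+$ or from $z_-$. Hence the assumption in (2) gives
\[
 \kappa\ge\sum_y\min\Big\{\sum_{\xi_x=+1}\pi_{xy},\sum_{\xi_x=-1}\pi_{xy}\Big\}
 =\frac12\Big(\pi(E_1)-\sum_y\Big|\sum_x\xi_x\pi_{xy}\Big|\Big).
\]
We have $\pi_{xy}\le\theta^2\mu(y)$ and $\sum_x\pi_{xy}\le\mu(y)$. So for
independent uniform signs,
\[
 \EE\Big|\sum_x\xi_x\pi_{xy}\Big|\le\Big(\sum_x\pi_{xy}^2\Big)^{1/2}\le\theta\mu(y).
\]
Therefore $\pi(E_1)\le2\kappa+\theta$. Using maps defined on $Y$, we get the same
bound for $E_2:=\{(x,y)\mid\mu(y)\le\theta^2\mu(x)\}$, and $E=E_1\cup E_2$.
\end{proof}

Put $\beta_i:=\min\{\pi(G_i^+\times G_i^+),\pi(G_i^-\times G_i^-)\}$. Since
\[
 \pi(G_i^\pm\times G_i^\pm)=\frac{mw_i}2-\pi\big(E\cap(G_i^\pm\times Y)\big),
\]
Claim~\ref{rigid} gives $\sum_i\beta_i\ge m/2-4\kappa-2\theta$. Let $u_i^\pm$ be
the minimum of $u$ on $G_i^\pm\times G_i^\pm$. The $d_Y$-distance between any
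point of $G_i^+$ and any point of $G_i^-$ is $d_T(a_i^+,a_i^-)-\eta$, so the
triangle inequality in $T$ yields $u_i^++u_i^-\ge\eta$. Consequently
\[
 \max\{u_i^+,u_i^-\}\ge\frac\eta2,\qquad
 (u_i^+)^p+(u_i^-)^p\ge2\Big(\frac\eta2\Big)^p\quad(p\ge1).
\]
Summing over $i$ with the weights $\beta_i$ proves \eqref{low0} and \eqref{low1}.
\end{proof}

\begin{cor}\label{gap}
Let $S\subseteq T$ and $q$ be as above. Suppose that $0<\delta\le1/11$ and that
all edges of $S$ have length at least $66\delta$. For each $p$ there are finite
mm-spaces $X,Y$ of diameter at most $\diam S$ such that
\[
 D_p^T(X,Y)\ge\delta,\qquad
 D_p^{\R}(X,Y)\le
 \begin{cases}
  11\,\delta q&\text{if }p=0,\\
  \frac{33}2\,\delta q^{1/p}&\text{if }p\ge1.
 \end{cases}
\]
\end{cor}

\begin{proof}
Apply Proposition~\ref{example} with $\eta=\ell=33\delta$ and $\theta=m/100$,
where $m=11\delta$ if $p=0$ and $m=1$ if $p\ge1$. Part (1) gives the upper
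bounds.

Suppose that $H_p^T(\pi)<\delta$ for some coupling $\pi$. Every $u$ with
$\|u\|_p<\delta$ satisfies $\pi(u\ge11\delta)\le m/11$. This holds by definition
if $p=0$, and by Chebyshev's inequality if $p\ge1$. Thus the assumption of part
(2) holds with $\kappa=m/11$, and for some $f'$ the left side of \eqref{low0} is
at most $m/11$. We obtain $1/11\ge1/2-4/11-1/50$, which is false.
\end{proof}

\section{Proof of the main theorems}

By Lemma~\ref{finite} and symmetry, to bound $H_p^T(\pi)$ from above it suffices
to approximate $1$-Lipschitz maps $f:X\to S$, where $S\subseteq T$ is a finite
tree. We use this reduction in all the upper bounds below.

\begin{proof}[Proof of Theorem \ref{t1}]
Take $\e'>\e$, $R'>\max\{R,\e'\}$, and a coupling $\pi$ with $H_0^{\R}(\pi)<\e'$.
Put $\lambda:=\sqrt{\e'/R'}$. Given $f:X\to S$, choose the root by
Lemma~\ref{root}. By Lemma~\ref{record} and \eqref{tr0}, there is a
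$1$-Lipschitz $f':Y\to S$ such that
\[
 d(f(x),f'(y))\le4\lambda R'+4\tau+\e'\le5\sqrt{R'\e'}+4\tau
\]
outside a set of measure at most $\kappa+4\e'/\lambda=\kappa+4\sqrt{R'\e'}$.
Since $\tau>0$ is arbitrary, $H_0^T(\pi)\le\kappa+5\sqrt{R'\e'}$ for every
$\R$-tree $T$. The coupling does not depend on $T$, so letting $\e'\to\e$ and
$R'\to R$ gives \eqref{e1}.

If $\{X_n\}$ is Cauchy for $\dconc$, then \eqref{e1} and Lemma~\ref{bounded} give
\[
 \limsup_{m,n\to\infty}D_0^{\tree}(X_m,X_n)\le\kappa
 \qquad\text{for every }\kappa\in(0,1/3).
\]
The same argument applies to convergent sequences. The converse implications
follow from $\dconc\le D_0^{\tree}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Put $\e:=D_p^{\R}(X,Y)$. We argue as above, now with Lemma~\ref{root}\,(2) and
\eqref{tr1}. For every $0<\lambda\le1$ this gives
\[
 D_p^{\tree}(X,Y)\le4\cdot3^{1/p}\lambda V+(2/\lambda)^{1/p}\e
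 \le12\lambda V+2\lambda^{-1/p}\e.
\]
If $\e=0$, let $\lambda\to0$. Otherwise note that $\e\le V$, because by Jensen's
inequality every $1$-Lipschitz function on $X$ or $Y$ is within $L^p$-distance
$V$ of its mean. So we may take $\lambda:=(\e/V)^{p/(p+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $H_p^{\R}(\pi)<\e$ and put $h:=h_\delta(T)$. Every finite tree $S\subseteq T$
has $h_\delta(S)\le h$. Lemma~\ref{strahler} and Proposition~\ref{transfer}
therefore give
\[
 H_p^T(\pi)\le
 \begin{cases}
  \max\{\delta+\e,\ 16(h+1)\e\}&\text{if }p=0,\\
  \delta+(8(h+1))^{1/p}\e&\text{if }p\ge1.
 \end{cases}
\]
This proves (1). For (2), apply Corollary~\ref{gap} to a $66\delta$-binary tree
of depth $k$ in $T$. By Lemma~\ref{binary} we may take $q=2/k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
If all $h_\delta(T)$ are finite, Theorem~\ref{t3}\,(1) gives the implication in
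(1). If one of them is infinite, then $h_{66\delta}(T)=\infty$ for some
$\delta\le1/11$, and we let $k\to\infty$ in Theorem~\ref{t3}\,(2).

The estimate in (2) follows from Theorem~\ref{t2} if $p\ge1$, and from
\eqref{e1} with $\kappa\to0$ if $p=0$. To see that the exponent is optimal, let
$T$ be the binary tree of depth $k$ with all edges of length $1/(2k)$, and put
$\delta:=1/(132k)$. Theorem~\ref{t3}\,(2) gives spaces $X_k,Y_k$ of diameter at
most $1$ with
\[
 D_p^{\tree}(X_k,Y_k)\ge\frac1{132k},\qquad
 D_p^{\R}(X_k,Y_k)\le\frac14\,k^{-(\bar p+1)/\bar p}.
\]
Letting $k\to\infty$ excludes every larger exponent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Every finite tree $S\subseteq T$ has a $(0,1/\chi(S))$-test. Hence
Proposition~\ref{transfer} gives $K_p(T)\le\chi(T)^{1/p}$ for $p\ge1$, and
$K_0(T)\le2\chi(T)$.

For the lower bounds, fix a finite tree $S\subseteq T$ with more than one point
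and a vertex set containing a point that is not a leaf. Take the weights of
Lemma~\ref{minimax}, so that $q=1/\chi(S)$. Corollary~\ref{gap} with small
$\delta$ gives $K_0(T)\ge\chi(S)/11$.

Let $p\ge1$, and let $2\ell$ be the length of a shortest edge. Take $\eta$ and
$\theta$ so small that $\gamma:=8(\eta/\ell)^p+4\theta<1$, and apply
Proposition~\ref{example} with $m=1$. If a coupling $\pi$ has $H_p^T(\pi)<\eta$,
then by Chebyshev's inequality the assumption of part (2) holds with
$\kappa=(\eta/\ell)^p$. So \eqref{low1} gives
\[
 H_p^T(\pi)\ge\frac\eta2(1-\gamma)^{1/p}.
\]
This bound is trivial if $H_p^T(\pi)\ge\eta$, so it holds for every coupling. On
the other hand, $D_p^{\R}(X,Y)\le\frac\eta2\chi(S)^{-1/p}$. Hence
$K_p(T)^p\ge(1-\gamma)\chi(S)$. Letting $\eta,\theta\to0$ and taking the supremum
over $S$ proves \eqref{e2}.

The first inequality in \eqref{e3} follows from Lemma~\ref{binary}. For the
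second, let $S\subseteq T$ be a finite tree with more than one point, and let
$2\delta$ be smaller than the length of each of its edges. For each outcome $g$
of the test in Lemma~\ref{strahler}, orient every edge toward an endpoint where
$g$ is largest, and let $\hat g$ increase with unit speed along the oriented
edges. By \eqref{mono}, $\hat g$ stretches every pair of leaves with
$|g(a)-g(b)|\ge d(a,b)-2\delta$. Thus
$\chi(S)\le8(h_\delta(S)+1)\le8(h(T)+1)$.
\end{proof}

\begin{rem}
Moduli strictly between the linear one and the square root do occur. Let $T$ be
the completion of the infinite binary tree whose edges of generation $j$ have
length $2^{-j}$. The leaves of a $\delta$-binary tree are $2\delta$-separated,
and the covering numbers of $T$ grow polynomially. So $h_\delta(T)$ has order
$\log(1/\delta)$ as $\delta\to0$. By Theorem~\ref{t3}, the supremum of
$D_0^T(X,Y)$ over the pairs with $\dconc(X,Y)\le\e$ has order $\e\log(1/\e)$ as
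$\e\to0$.
\end{rem}

\begin{thebibliography}{99}

\bibitem{ap} N.~Aronszajn and P.~Panitchpakdi, \emph{Extension of uniformly
continuous transformations and hyperconvex metric spaces}, Pacific J. Math.
\textbf{6} (1956), 405--439.

\bibitem{elberfeld} M.~Elberfeld, V.~Bafna, I.~Gamzu, A.~Medvedovsky, D.~Segev,
D.~Silverbush, U.~Zwick, and R.~Sharan, \emph{On the approximability of
reachability-preserving network orientations}, Internet Math. \textbf{7} (2011),
209--232.

\bibitem{funano} K.~Funano, \emph{Central and $L^p$-concentration of
$1$-Lipschitz maps into $\R$-trees}, arXiv:0801.1371.

\bibitem{gromov} M.~Gromov, \emph{Metric structures for Riemannian and
non-Riemannian spaces}, Progress in Mathematics 152, Birkh\"auser, Boston, 1999.

\bibitem{kz} Y.~Kovchegov and I.~Zaliapin, \emph{Random self-similar trees: a
mathematical theory of Horton laws}, Probab. Surv. \textbf{17} (2020), 1--213.

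\bibitem{llr} N.~Linial, E.~London, and Y.~Rabinovich, \emph{The geometry of
graphs and some of its algorithmic applications}, Combinatorica \textbf{15}
(1995), 215--245.

\bibitem{mbzs} A.~Medvedovsky, V.~Bafna, U.~Zwick, and R.~Sharan, \emph{An
algorithm for orienting graphs based on cause-effect pairs and its applications
to orienting protein networks}, Algorithms in Bioinformatics (WABI 2008),
Springer, 2008, 222--232.

\bibitem{nakajima} H.~Nakajima, \emph{Box distance and observable distance via
optimal transport}, arXiv:2204.04893.

\bibitem{ns} A.~Naor and L.~Silberman, \emph{Poincar\'e inequalities, embeddings,
and wild groups}, Compos. Math. \textbf{147} (2011), 1546--1572.

\bibitem{rabinovich} Y.~Rabinovich, \emph{On average distortion of embedding
metrics into the line}, Discrete Comput. Geom. \textbf{39} (2008), 720--733.

\bibitem{shioya} T.~Shioya, \emph{Metric measure geometry}, European Mathematical
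Society, Z\"urich, 2016; arXiv:1410.0428.

\end{thebibliography}

\end{document}
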